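\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\Ec[2]{{\E[#1\,|\,#2]}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\norm[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{{\mathrm{e}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[The sharp Gaussian comparison for vector-valued martingales]{The sharp Gaussian tail comparison for Hilbert-space martingales with bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let a martingale in a separable Hilbert space start at zero and have differences bounded in norm by constants $a_1,\dots,a_n$. We prove that the tail of its maximal norm is at most $3.178\ldots$ times the two-sided tail of a centered Gaussian variable with variance $\sum a_i^2$. The constant is optimal, and we find all cases of equality. This sharpens a theorem of Ju\v{s}kevi\v{c}ius and \v{S}ileikis (2026), where the constant is $2\e^3/9=4.463\ldots$. With the variance multiplied by $D^2$, the bound also holds in separable $(2,D)$-smooth Banach spaces.
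\end{abstract}

\maketitle

\section{Introduction}

Consider a martingale $(M_k)_{k=0}^n$, $n\ge1$, in a real separable Hilbert space. We assume throughout that $M_0=0$ and that there are non-random numbers $a_k>0$ for which the differences $X_k=M_k-M_{k-1}$ obey $\norm{X_k}\le a_k$ almost surely. Write $\sigma_k^2=a_1^2+\dots+a_k^2$, let $Z$ be a standard Gaussian variable, and put $Z_n=\sigma_nZ$. Refining an exponential bound of Pinelis \cite{Pin94b}, Ju\v{s}kevi\v{c}ius and \v{S}ileikis \cite[Theorem~1]{JS} showed that in every Euclidean space
\begin{equation}\label{eq:JS}
  \Pr(\norm{M_n}\ge x)\le\frac{2\e^3}{9}\,\Pr(|Z_n|\ge x),\qquad x\ge0 .
\end{equation}
For real weighted sums of independent random signs, \eqref{eq:JS} goes back to Pinelis \cite{Pin94a}. In that special case the constant was lowered by Bentkus \cite{Ben} and Pinelis \cite{Pin07}, and Bentkus and Dzindzalieta \cite{BD} proved that its optimal value is
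\[
  c_*=\frac{1}{2\,\Pr(|Z|\ge\sqrt2)}=3.178\ldots .
\]
We strengthen \eqref{eq:JS} in two ways.

Our first result determines the best constant. It is still $c_*$, in every dimension, even when the final norm is replaced by the maximal one.

\begin{theorem}\label{thm:hilbert}
For all $x\ge0$ we have
\begin{equation}\label{eq:main}
  \Pr\Big(\max_{k\le n}\norm{M_k}\ge x\Big)\le c_*\,\Pr(|Z_n|\ge x).
\end{equation}
Equality holds if and only if $x=\sqrt2\,\sigma_n$ and, almost surely,
\begin{equation}\label{eq:extremal}
  \norm{X_k}=a_k\ \ (k\le n),\qquad
  \langle M_{k-1},X_k\rangle=0\ \ (k<n),\qquad
  X_n\in\{\pm M_{n-1}\}.
\end{equation}
\end{theorem}

Martingales satisfying \eqref{eq:extremal} exist on the line when $n=2$ and $a_1=a_2$, and in the plane whenever $a_n=\sigma_{n-1}$. They have $\Pr(\norm{M_n}\ge\sqrt2\,\sigma_n)=1/2$, so $c_*$ is also the smallest constant that can stand in \eqref{eq:JS}.

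Our second result dispenses with the inner product. For $D\ge1$, a Banach space is called \emph{$(2,D)$-smooth} if all of its vectors $v,w$ satisfy
\begin{equation}\label{eq:smooth}
  \norm{v+w}^2+\norm{v-w}^2\le2\norm v^2+2D^2\norm w^2 .
\end{equation}
For instance, $L^r$ is $(2,\sqrt{r-1})$-smooth for $2\le r<\infty$ \cite[Proposition~2.1]{Pin94b}.

\begin{theorem}\label{thm:banach}
Suppose that the martingale takes its values in a real separable $(2,D)$-smooth Banach space, the other assumptions being unchanged. Then for all $x\ge0$,
\[
  \Pr\Big(\max_{k\le n}\norm{M_k}\ge x\Big)\le c_*\,\Pr(D|Z_n|\ge x).
\]
\end{theorem}

Under these hypotheses Pinelis \cite[Theorem~3.5]{Pin94b} obtained the bound $2\e^{-z^2/2}$ with $z=x/(D\sigma_n)$. Theorem~\ref{thm:banach} gains a factor of order $1/z$. We do not claim that its constant is optimal for a given $D>1$. The paper \cite{JS} also contains a large-deviation bound with a non-Gaussian exponent, which our results do not supersede.

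In Section~2 we explain why the known arguments do not give Theorem~\ref{thm:hilbert}, and describe what replaces them. Section~3 proves a second-moment inequality for nonnegative processes. Both theorems are deduced from it in Section~4.

\section{Obstacles in higher dimensions}

Let $S_n=a_1\xi_1+\dots+a_n\xi_n$, where the $\xi_i$ are independent symmetric signs. A real martingale satisfies $\E f(M_n)\le\E f(S_n)$ for every convex $f$. For norms, \cite[Theorem~3]{JS} gives $\E f(\norm{M_n})\le\E f(S_n)$ when $f\in C^2$ is even and convex and $f''$ is convex too. This restriction leads to cubic test functions, which produce the constant $2\e^3/9$.

Some restriction on $f$ is unavoidable. Take $(a_1,a_2,a_3)=(1,1,\sqrt2)$ and
\[
  M_1=(\xi_1,0),\qquad M_2=(\xi_1,\xi_2),\qquad M_3=(1+\xi_3)M_2 .
\]
Then
\[
  \E(\norm{M_3}-\sqrt2)_+=\frac{\sqrt2}{2}>\frac12=\E(|S_3|-\sqrt2)_+ .
\]
Moreover $\Pr(\norm{M_3}\ge2\sqrt2)=1/2$, a value that no real martingale with these bounds attains. Indeed, equality in Chebyshev's inequality would force such a martingale to be a sum of independent signs, while $\Pr(|S_3|\ge2\sqrt2)=1/4$. Thus, for given $a_k$, the planar problem differs from the one on the line.

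The proof in \cite{BD} builds on an induction of Bobkov, G\"otze and Houdr\'e \cite{BGH}. It conditions on the sign with the largest coefficient, and appeals to the Berry--Esseen theorem when all coefficients are small. Neither step is available here: martingale differences cannot be reordered, and small differences do not make $M_n$ nearly Gaussian.

We therefore run the induction on a different quantity, the largest integral of $\norm{M_n}^2$ over a set of probability $p$. When the last difference is removed, the Cauchy--Schwarz inequality expresses the cross term through the same quantity at two points $p\pm\delta$. The step size can then be eliminated, which leaves a single inequality for Gaussian quantiles. Bounding tails through integrated quantiles is a known device; see, for example, Rio \cite{Rio}. Reducing an induction to an inequality at $p\pm\delta$ follows the pattern of Bobkov's proof of the Gaussian isoperimetric inequality \cite{Bob}; see also Yu \cite{Yu} for an inductive treatment of level-one inequalities on the discrete cube.

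\section{Inequalities for the second moment on a set of given probability}

This section is devoted to Theorem~\ref{thm:moment}, from which both tail bounds will follow. Put $Q(y)=\Pr(Z^2\ge y)$, so that $c_*Q(2)=1/2$. For $0<p\le1/2$, let $y(p)\ge2$ be the solution of $c_*Q(y(p))=p$. Define a continuous function on $[0,1]$ by
\[
  H(0)=0,\qquad H(p)=p\,y(p)\quad(0<p\le\tfrac12),\qquad H(p)=1\quad(\tfrac12\le p\le1).
\]
In the applications, $Y_k$ below will be a squared norm.

\begin{theorem}\label{thm:moment}
Let $\F_0,\dots,\F_n$ be $\sigma$-fields, not necessarily nested, and let $Y_k\ge0$ be $\F_k$-measurable, with $Y_0=0$. Suppose that there are random variables $U_1,\dots,U_n$ such that, almost surely,
\begin{equation}\label{eq:process}
  Y_k\le Y_{k-1}+U_k+a_k^2,\qquad
  |U_k|\le2a_k\sqrt{Y_{k-1}},\qquad
  \Ec{U_k}{\F_{k-1}}=0 .
\end{equation}
Then every random variable $W$ with values in $[0,1]$ satisfies
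\[
  \E[Y_nW]\le\sigma_n^2\,H(\E W),
\]
and the inequality is strict if $0<\E W<1/2$.
\end{theorem}

The proof comes after three lemmas. The one that drives the induction is Lemma~\ref{lem:twopoint}; the other two prepare it.

\begin{lemma}\label{lem:quantile}
Let $g(t)=y(\e^t)$ for $t\le-\ln2$. At any such $t$, the numbers $y=g(t)$, $\beta=-g'(t)$ and $\gamma=g''(t)$ satisfy
\begin{enumerate}
\item[(a)] $3/2\le\beta<2$;
\item[(b)] $\beta/(y(y+2))\le\gamma\le\beta/y$;
\item[(c)] $0\le g'''(t)\le\gamma$;
\item[(d)] $\beta(y+1)-2y\ge\gamma\,(y+1/2)$.
\end{enumerate}
Furthermore, $H$ is strictly increasing and concave on $[0,1/2]$.
\end{lemma}

\begin{proof}
Put $z=\sqrt y\ge\sqrt2$ and $m_k=\int_0^\infty r^k\e^{-zr-r^2/2}\,dr>0$. Then $dm_k/dz=-m_{k+1}$, and integration by parts gives
\begin{equation}\label{eq:recursion}
  m_1+zm_0=1,\qquad m_{k+1}+zm_k=km_{k-1}\quad(k\ge1).
\end{equation}
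Let $\varphi$ be the standard Gaussian density. Since $\Pr(Z\ge z)=\varphi(z)m_0$, differentiating $2c_*\Pr(Z\ge z)=\e^t$ yields $dz/dt=-m_0$. Hence
\[
  \beta=2zm_0,\qquad
  \gamma=2m_0(m_0-zm_1)=2m_0m_2,\qquad
  g'''(t)=2m_0(m_1m_2+m_0m_3).
\]

Let $\theta=m_3/m_2$. By the Cauchy--Schwarz inequality $m_4/m_2\ge\theta^2$, so \eqref{eq:recursion} with $k=3$ gives $\theta^2+z\theta\le3<2z^2$. Thus $m_3\le zm_2$. This proves (c), because
\[
  m_1m_2+m_0m_3\le(m_1+zm_0)m_2=m_2 .
\]
Since $2m_1=m_3+zm_2$, it also shows that $m_1\le zm_2\le2m_1$. By \eqref{eq:recursion} we have $(y+1)m_1+zm_2=1$, and therefore
\[
  \frac1{y+3}\le m_1\le\frac1{y+2},\qquad \frac1{y+2}\le zm_2\le1 .
\]
Now (a) follows from $\beta=2(1-m_1)$, and (b) from $\gamma/\beta=zm_2/y$. For (d), we use $y\ge2$ to get
\[
  \beta(y+1)-2y=2zm_2=\frac{\gamma y}{1-m_1}\ge\gamma\,\frac{y(y+3)}{y+2}\ge\gamma\Big(y+\frac12\Big).
\]
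Lastly, at $p=\e^t<1/2$ we have $H'(p)=y-\beta>0$ and $pH''(p)=\gamma-\beta<0$.
\end{proof}

For $0<\delta\le p\le1/2$, write $K=H(p)-p$ and
\[
  \Delta(p,\delta)=2KH(p)-(K+\delta)H(p+\delta)-(K-\delta)H(p-\delta).
\]
Note that $K\ge p\ge\delta$, as $y(p)\ge2$.

\begin{lemma}\label{lem:small}
If $0<\delta\le p$ and $p+\delta\le1/2$, then $\Delta(p,\delta)>0$.
\end{lemma}

\begin{proof}
Let $t=\ln p$, and let $y,\beta,\gamma$ be as in Lemma~\ref{lem:quantile}. By part (c) of that lemma, $g''(t+s)$ is at most $\gamma$ for $s\le0$ and at most $\gamma\e^s$ for $0\le s\le-\ln(2p)$. Integrating twice, we find
\begin{equation}\label{eq:taylor}
  g(t+s)\le y-\beta s+
  \begin{cases}
    \gamma s^2/2, & s\le0,\\
    \gamma(\e^s-1-s), & 0\le s\le-\ln(2p).
  \end{cases}
\end{equation}
Set $u=\delta/p\in(0,1]$ and, with the convention $0\ln0=0$,
\[
  \ell_\pm=(1\pm u)\ln(1\pm u)=\pm u+\sum_{j\ge2}\frac{(\mp u)^j}{j(j-1)} .
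\]
The series for $\ell_+$ gives $\ell_+\ge u+u^2/2-u^3/6$, which is the first of the inequalities
\[
  (1+u)\big(u-\ln(1+u)\big)\le\frac{u^2}2+\frac{u^3}6,\qquad
  (1-u)\ln^2(1-u)\le u^2 .
\]
The second one, for $u<1$, becomes $r\le\sinh r$ on writing $1-u=\e^{-2r}$. Taking $s=\ln(1\pm u)$ in \eqref{eq:taylor}, we obtain
\begin{align*}
  H(p+\delta)/p&\le(1+u)y-\beta\ell_++\gamma\,(u^2/2+u^3/6),\\
  H(p-\delta)/p&\le(1-u)y-\beta\ell_-+\gamma\,u^2/2,
\end{align*}
where the last line is trivially true for $u=1$ as well. The weights $(K\pm\delta)/p=y-1\pm u$ lie in $[0,y]$. Consequently,
\begin{equation}\label{eq:Delta1}
\begin{split}
  \frac{\Delta(p,\delta)}{p^2}\ge{}&-2yu^2+\beta\big[(y-1)(\ell_++\ell_-)+u(\ell_+-\ell_-)\big]\\
  &-\gamma\Big[(y-1)u^2+\frac{yu^3}6\Big].
\end{split}
\end{equation}

Define
\[
  \rho=\sum_{k\ge2}\frac{u^{2k-2}}{k(2k-1)},\qquad\text{so that}\qquad
  \frac{u^2}6\le\rho\le(2\ln2-1)u^2\le\frac{2u^2}5 .
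\]
Then $\ell_++\ell_-=u^2(1+\rho)$ and, since $1/(k-1)\le2/k$ for $k\ge2$,
\[
  u(\ell_+-\ell_-)=2u^2-\sum_{k\ge2}\frac{u^{2k}}{(k-1)(2k-1)}\ge u^2(2-2\rho).
\]
We insert these into \eqref{eq:Delta1}, divide by $u^2$ and apply Lemma~\ref{lem:quantile}(d):
\begin{equation}\label{eq:Delta2}
\begin{split}
  \frac{\Delta(p,\delta)}{\delta^2}
  &\ge\beta(y+1)-2y+\beta(y-3)\rho-\gamma\Big(y-1+\frac{yu}6\Big)\\
  &\ge\gamma\Big(\frac32-\frac{yu}6\Big)+\beta(y-3)\rho .
\end{split}
\end{equation}
It remains to check that the last expression is positive. This is clear for $3\le y\le6$.

If $y>6$, we use $\beta\ge\gamma y$, $y-3\ge y/2$ and $\rho\ge u^2/6$ to bound it below by
\[
  \gamma\Big(\frac32-\frac{yu}6+\frac{(yu)^2}{12}\Big)=\frac{\gamma}{12}\big((yu-1)^2+17\big)>0 .
\]

If $y<3$, we use $y(p+\delta)\ge2$ and Lemma~\ref{lem:quantile}(a) to see that
\[
  y-2\ge g(t)-g\big(t+\ln(1+u)\big)\ge\tfrac32\ln(1+u)\ge\tfrac32u\ln2\ge u .
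\]
Hence $(3-y)\rho\le\frac25(3-y)(y-2)^2\le\frac25\cdot\frac4{27}=\frac8{135}$. On the other hand, $3/2-yu/6\ge1$, and $\gamma\ge\beta/15$ by Lemma~\ref{lem:quantile}(b). So the last expression in \eqref{eq:Delta2} is at least $\beta(\frac1{15}-\frac8{135})=\beta/135>0$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
If $0<\delta\le p<1/2$, then $\Delta(p,\delta)>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small} we may assume that $p+\delta>1/2$. We keep the left point $q=p-\delta$ fixed and move the midpoint. Put $p_0=(q+1/2)/2$, so that $q<p_0<p<1/2$. Let
\[
  j=1-H(q)>0,\qquad \kappa=j\,(H(q)-q)\ge0,
\]
and for $r\in[p_0,1/2]$ define
\[
  F(r)=2(H(r)-r)-j,\qquad G(r)=H(r)-H(q).
\]
By Lemma~\ref{lem:quantile} both functions are concave, and $G>0$. For these $r$ we have $H(2r-q)=1$, and so
\[
  \Delta(r,r-q)=2(H(r)-r)\,G(r)-j\,(H(r)-q)=F(r)G(r)-\kappa .
\]
This quantity is positive at $r=p_0$ by Lemma~\ref{lem:small}, and it equals $jq\ge0$ at $r=1/2$. In particular $F$ is nonnegative at both endpoints, hence on the whole interval. The function $\sqrt{FG}$ is then concave, being the geometric mean of two nonnegative concave functions. It exceeds $\sqrt\kappa$ at $p_0$ and is at least $\sqrt\kappa$ at $1/2$. Therefore it exceeds $\sqrt\kappa$ at $p$, which means that $\Delta(p,\delta)>0$.
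\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Conditions \eqref{eq:process} give $\sqrt{Y_k}\le\sqrt{Y_{k-1}}+a_k$, so all the variables are bounded. They also give $\E Y_n\le\sigma_n^2$. Put $p=\E W$. The cases $p=0$ and $p\ge1/2$ are now immediate for every $n$, so let $0<p<1/2$.

We argue by induction. If $n=1$, then $Y_1\le a_1^2$ and $\E[Y_1W]\le a_1^2p<a_1^2H(p)$. Let $n\ge2$, and abbreviate $Y=Y_{n-1}$, $s=\sigma_{n-1}$ and $a=a_n$. Define
\[
  V=\Ec W{\F_{n-1}},\qquad R=\min(V,1-V),\qquad \delta=\E R\in[0,p].
\]
As $U_n$ has conditional mean zero, $\Ec{U_nW}{\F_{n-1}}=\Ec{-U_n(1-W)}{\F_{n-1}}$. Bounding each side by means of $|U_n|\le2a\sqrt Y$, we get
\[
  \Ec{U_nW}{\F_{n-1}}\le2a\sqrt Y\,R .
\]
Write $\E[YV]=s^2A$ and $\E[YR]=s^2B$. The Cauchy--Schwarz inequality gives $\E[\sqrt Y\,R]\le s\sqrt{\delta B}$, and thus
\begin{equation}\label{eq:step}
  \E[Y_nW]\le s^2A+2as\sqrt{\delta B}+a^2p .
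\end{equation}

The variables $V\pm R$ take values in $[0,1]$ and have means $p\pm\delta$. The induction hypothesis therefore gives
\[
  A\pm B\le H(p\pm\delta).
\]
If $\delta=0$, then $A\le H(p)$, and \eqref{eq:step} yields the claim because $p<H(p)$. If $\delta>0$, we add the two inequalities with the nonnegative weights $K\pm\delta$, where $K=H(p)-p$. By Lemma~\ref{lem:twopoint},
\[
  2KA+2\delta B\le(K+\delta)H(p+\delta)+(K-\delta)H(p-\delta)<2KH(p).
\]
Since $2as\sqrt{\delta B}\le s^2\delta B/K+a^2K$, we conclude from \eqref{eq:step} that
\[
  \E[Y_nW]\le s^2\Big(A+\frac{\delta B}K\Big)+a^2(K+p)<(s^2+a^2)H(p)=\sigma_n^2H(p).\qedhere
\]
\end{proof}

\section{Proofs}

We begin by turning Theorem~\ref{thm:moment} into a tail bound. For $x\le\sqrt2\,\sigma_n$ Chebyshev's inequality is enough, as was already noticed for sums of signs in \cite{Ben,Pin07}.

\begin{lemma}\label{lem:tail}
Under the assumptions of Theorem~\ref{thm:moment}, for all $x\ge0$,
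\[
  \Pr(Y_n\ge x^2)\le c_*\,\Pr(|Z_n|\ge x),
\]
and the inequality is strict if $x\ne\sqrt2\,\sigma_n$.
\end{lemma}

\begin{proof}
By scaling, let $\sigma_n=1$. Put $p=\Pr(Y_n\ge x^2)$. Since $\E Y_n\le1$, we have $x^2p\le1$.

The Gaussian tail is log-concave, and hence so is $x\mapsto c_*x^2Q(x^2)$ on $(0,\infty)$. This function equals $1$ at $x=\sqrt2$. It exceeds $1$ at $x=1$, because $Q(1)=0.3173\ldots$ and $2Q(2)=0.3145\ldots$. It therefore exceeds $1$ on $[1,\sqrt2)$, which settles the range $1\le x\le\sqrt2$. For $x<1$ we have $p\le1<c_*Q(1)\le c_*Q(x^2)$.

Let $x>\sqrt2$. Then $p<1/2$, and we may assume that $p>0$. Theorem~\ref{thm:moment}, with $W$ the indicator of $\{Y_n\ge x^2\}$, gives $x^2p<p\,y(p)$. Hence $p=c_*Q(y(p))<c_*Q(x^2)$.
\end{proof}

In the next two proofs $(\F_k)$ is the filtration of the martingale. Given $x$, let $\tau$ be the first $k$ with $\norm{M_k}\ge x$, with $\tau=n$ if there is none, and put $N_k=M_{\min(k,\tau)}$. This is a martingale whose differences $X'_k=N_k-N_{k-1}$ satisfy $\norm{X_k'}\le a_k$, and
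\[
  \Big\{\max_{k\le n}\norm{M_k}\ge x\Big\}=\{\norm{N_n}\ge x\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
The variables $Y_k=\norm{N_k}^2$ and $U_k=2\langle N_{k-1},X'_k\rangle$ satisfy \eqref{eq:process}, so \eqref{eq:main} follows from Lemma~\ref{lem:tail}.

For the equality cases, let $\sigma_n=1$. If \eqref{eq:extremal} holds, then $a_n=\norm{M_{n-1}}=\sigma_{n-1}=1/\sqrt2$. The variable $\norm{M_n}^2$ then takes only the values $0$ and $2$ and has mean $1$. Thus $\Pr(\norm{M_n}\ge\sqrt2)=1/2$, and \eqref{eq:main} is an equality at $x=\sqrt2$.

Conversely, suppose that \eqref{eq:main} is an equality. By Lemma~\ref{lem:tail} we have $x=\sqrt2$, so $\Pr(\norm{N_n}^2\ge2)=1/2$ and
\[
  1\le\E\norm{N_n}^2=\sum_{k=1}^n\E\norm{X_k'}^2\le1 .
\]
It follows that, almost surely, $\norm{N_n}^2\in\{0,2\}$ and $\norm{X'_k}=a_k>0$ for all $k$. In particular $\tau=n$ and $N=M$. Let
\[
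  T=\Ec{\norm{M_n}^2}{\F_{n-1}}=\norm{M_{n-1}}^2+a_n^2>0 .
\]
On the $\F_{n-1}$-measurable event $\{\norm{M_{n-1}}+a_n<\sqrt2\}$ we would have $M_n=0$ and hence $T=0$. This event is therefore null, and almost surely
\[
  T\ge\tfrac12\big(\norm{M_{n-1}}+a_n\big)^2\ge1=\E T .
\]
Both inequalities must be equalities, so $\norm{M_{n-1}}=a_n=1/\sqrt2$. Together with $\norm{X_n}=a_n$ and $\norm{M_n}\in\{0,2a_n\}$, this gives $X_n=\pm M_{n-1}$. Finally, $\norm{M_k}^2-\sigma_k^2$ is a martingale with differences $2\langle M_{k-1},X_k\rangle$. It vanishes at time $n-1$, hence at all earlier times, which is the orthogonality condition in \eqref{eq:extremal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
We first recall the standard substitute for expanding the square. The continuous convex function $\psi(v)=\norm v^2$ has a subgradient $L_v$ at every point $v$. Combining \eqref{eq:smooth} with $\psi(v-w)\ge\psi(v)-L_v(w)$, we get
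\[
  0\le\psi(v+w)-\psi(v)-L_v(w)\le2D^2\norm w^2 .
\]
Thus $L_v(w)=\lim_{t\to0}(\psi(v+tw)-\psi(v))/t$. This formula shows that $L_v(w)$ is a Borel function of $(v,w)$ and that $|L_v(w)|\le2\norm v\norm w$. By \eqref{eq:smooth}, the continuous function $t\mapsto\psi(v+tw)-D^2t^2\norm w^2$ is midpoint concave, hence concave. Comparing its value at $1$ with its tangent at $0$ gives
\[
  \norm{v+w}^2\le\norm v^2+L_v(w)+D^2\norm w^2 .
\]

Now take $Y_k=\norm{N_k}^2$ and $U_k=L_{N_{k-1}}(X'_k)$. The linear functional $L_{N_{k-1}}$ is bounded and determined by $\F_{k-1}$, so $\Ec{U_k}{\F_{k-1}}=0$. Since $D\ge1$, conditions \eqref{eq:process} hold with $Da_k$ in place of $a_k$. Lemma~\ref{lem:tail} finishes the proof.
\end{proof}

\medskip
We close with two consequences for the settings of earlier papers. Hayes \cite{Hay} considers \emph{very-weak martingales}, which are only required to satisfy $\Ec{M_k}{M_{k-1}}=M_{k-1}$. For such a process in a separable Hilbert space, with $M_0=0$ and $\norm{X_k}\le a_k$, we can apply Lemma~\ref{lem:tail} with $\F_k=\sigma(M_k)$, $Y_k=\norm{M_k}^2$ and $U_k=2\langle M_{k-1},X_k\rangle$. This gives the bound for the final norm,
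\[
  \Pr(\norm{M_n}\ge x)\le c_*\,\Pr(|Z_n|\ge x).
\]
Taking $M_n=S_n$ and using symmetry, we get $\Pr(S_n\ge x)\le c_*\Pr(Z_n\ge x)$ for $x>0$; for $x\le0$ the right-hand side exceeds $1$. This is the theorem of Bentkus and Dzindzalieta \cite{BD}, now obtained without the Berry--Esseen inequality.

\end{document}
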